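# A short proof that optimal finite horizon exploration is lazy or immediate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of finite horizon regret in adaptive control introduced by Colin, Hjalmarsson and Bombois. Their main theorem says that it is optimal to excite the system either never or only at the first time instant. It also determines which case occurs and bounds the optimal regret. Their proof dualizes a semidefinite program twice. We prove the whole theorem by moving all excitation to the first instant and completing one square. The same argument gives existence and uniqueness of the solution, a better lower bound in the logarithmic regime, and the exact leading constant in the $\sqrt T$ regime.

## 1. Introduction

An adaptive controller has to learn a system while regulating it. External excitation speeds up the learning but disturbs the regulation, and the regret measures the combined loss over a horizon $T$. The best growth rate of the regret is $\log T$ for minimum variance control [Lai and Wei 1987]. It is $\sqrt T$ for linear quadratic control with unknown state matrices [Simchowitz and Foster 2020].

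For a horizon known in advance, Colin et al. [2022] modelled the regret by a function of the Fisher information matrices. They showed that the optimal exploration in this model is either *lazy* (no excitation) or *immediate* (excitation at $t=1$ only), and they recovered both rates.

Later works treat scalar variants. Wang et al. [2024] obtain the same alternative when the information is nonlinear in the excitation variance. Their Remark 2 gives the intuition that early information is useful for longer. Gradina [2026] uses this idea rigorously in a scalar model, bounding the information at each instant by the total (proof of Theorem 1) and optimizing under variance caps (Theorem 8). These scalar results do not contain the matrix theorem, for which the original proof is the only one known to us.

In this paper we give a direct proof of the matrix theorem. It uses no semidefinite reformulation, Schur complement, Lagrange multiplier or duality theorem. Its only lemma is checked by expanding a square.

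**Notation.** All matrices are real. We write $A\succ0$ ($A\succeq0$) for symmetric positive definite (semidefinite) matrices, $A^{1/2}$ for the positive semidefinite square root and $A^+$ for the pseudo-inverse. We often use that $\operatorname{tr}(AB)\ge0$ for $A,B\succeq0$. We set $\alpha_T=\sum_{t=1}^T1/t$ and $\beta_T=\sum_{t=1}^T1/t^2$.

## 2. Regret model and previous results

### 2.1 Considered problem

At time $t$, the noise supplies the information $\mathcal L_e\succeq0$ and the external excitation supplies $\mathcal L_{w,t}$. The matrix $\mathbf W\succ0$ weights the parameter uncertainty, and $\mathbf Z\succ0$ sets the price of excitation. These are the assumptions in the appendix of Colin et al. [2022].

**Problem 1.** Minimize

$$
R(T)=\sum_{t=1}^T\Big(\operatorname{tr}(\mathbf W\mathcal I_t^{-1})+\operatorname{tr}(\mathbf Z^{-1}\mathcal L_{w,t})\Big),\qquad \mathcal I_t=t\mathcal L_e+\sum_{k=1}^t\mathcal L_{w,k},
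$$

over all $\mathcal L_{w,1},\dots,\mathcal L_{w,T}\succeq0$ such that $\mathcal I_1\succ0$. The optimal value is denoted by $R^*$.

### 2.2 Change of variables

As in Colin et al. [2022], put $V=\mathbf Z^{-1/2}$, $W=V\mathbf WV$, $S=V\mathcal L_eV$ and $X_t=V\mathcal L_{w,t}V$. With $\phi(A)=\operatorname{tr}(WA^{-1})$, the objective becomes

$$
R(T)=\sum_{t=1}^T\phi(tS+X_1+\dots+X_t)+\sum_{t=1}^T\operatorname{tr}X_t, \tag{1}
$$

and the constraints become $X_t\succeq0$ and $S+X_1\succ0$. The matrices $S$ and $\mathcal L_e$ have the same rank. When they are invertible, $\phi(S)=\operatorname{tr}(\mathcal L_e^{-1}\mathbf W)$, and we define

$$
c_T=\frac1{\beta_T\,\lambda_{\max}(S^{-1}WS^{-1})}=\frac1{\beta_T\,\lambda_{\max}(\mathbf Z\mathcal L_e^{-1}\mathbf W\mathcal L_e^{-1})}.
$$

The two expressions agree because the two matrices are similar.

When $S$ is singular, let the columns of $N=[n_1\ \cdots\ n_m]$ be any orthonormal basis of $\ker S$. Put $d_k=n_k^\top W^{1/2}n_k>0$ and $w_k=n_k^\top Wn_k$, and define

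$$
\delta=2\sum_{k=1}^md_k,\qquad \chi=\sum_{k=1}^m\Big(d_k+\frac{w_k}{d_k}\Big),\qquad \nu_T=\alpha_T\operatorname{tr}(WS^+)=O(\log T).
$$

### 2.3 Known solution of Problem 1

The following statement combines Theorem 3 of Colin et al. [2022] with the more detailed version in their appendix.

**Theorem 1** ([Colin et al. 2022]). *Problem 1 is convex, and its solution satisfies $X_2=\dots=X_T=0$. There are three cases.*

- *Case 1: $S\succ0$ and $c_T\ge1$. Then $X_1=0$ (lazy exploration) and $R^*=\alpha_T\phi(S)$. If $\frac{\pi^2}6S^{-1}WS^{-1}\prec I$, then $R^*/\log T\to\phi(S)$ as $T\to\infty$.*

- *Case 2: $S\succ0$ and $c_T<1$. Then $X_1\ne0$ (immediate exploration) and*
$$(2-c_T)c_T\,\alpha_T\phi(S)\le R^*<\alpha_T\phi(S).$$

- *Case 3: $S$ is singular. Then $X_1\neq0$ and*
$$\delta\sqrt T\le R^*\le\chi\sqrt T+\nu_T.$$
*If $S=0$, then $X_1=\sqrt T\,W^{1/2}$ and $R^*=2\sqrt T\operatorname{tr}W^{1/2}$.*

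The original writes the last value with a symbol defined only for invertible $S$. We have written the value of (1) at the stated minimizer.

## 3. Theoretical study

### 3.1 Main result

We prove Theorem 1 from scratch, in a sharper form.

**Theorem 2.** *Problem 1 has exactly one solution, and all assertions of Theorem 1 hold. Moreover, in Case 2,*

$$
R^*\ge(2\sqrt{c_T}-c_T)\,\alpha_T\phi(S). \tag{2}
$$

*In Case 3, the constant $\kappa=2\operatorname{tr}\big((N^\top WN)^{1/2}\big)$ satisfies $\delta\le\kappa\le\chi$, and*

$$
\kappa\sqrt T\le R^*\le\kappa\sqrt T+\nu_T. \tag{3}
$$

**Proof.** The complete proof is in the appendix.

### 3.2 Interpretation and comparison with the original proof

The original proof introduces $T$ slack matrices to obtain a semidefinite program. It computes the dual, reduces it to a quadratically constrained quadratic program, and computes the dual of that. Two applications of Slater's condition then identify Problem 1 with a problem in one matrix variable.

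We reach that one-matrix problem at once. Moving excitation to $t=1$ keeps its price and can only increase the information at each instant. The lower bounds then come from the matrix form of

$$
1/a\ \ge\ 2b-b^2a\qquad(a>0),
$$

in which $b$ is a guess for the inverse information. If the noise excites every direction, we guess a multiple of $(tS)^{-1}$. Otherwise we guess a constant matrix of order $1/\sqrt T$ on the unexcited directions.

**Remark 1.** The inequality is the classical formula for the conjugate of a quadratic form [Boyd and Vandenberghe 2004, Section 3.3]. The monotonicity and convexity of $\phi$, which we derive from it, are also classical; see Pukelsheim and Styan [1983]. Moving the excitation is the matrix form of the scalar idea recalled in the introduction.

Our guesses for $S\succ0$ correspond to the dual feasible points of Colin et al. [2022], with the scale $\sqrt{c_T}$ replacing their $c_T$ in Case 2. They also use test matrices supported on $\ker S$ in Case 3, built from $N^\top W^{1/2}N$ for the upper bound. Using $(N^\top WN)^{1/2}$ in both bounds is what makes the leading constants in (3) agree.

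## 4. Numerical examples

Take the scalars $S=1$, $W=4$ and $T=1$, so that $c_T=1/4$. The regret $X_1+4/(1+X_1)$ has minimum $3$. The lower bound of Theorem 1 is $7/4$, while (2) gives exactly $3$.

For Case 3, take

$$
S=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad W=\begin{bmatrix}25&40\\40&65\end{bmatrix}=\begin{bmatrix}3&4\\4&7\end{bmatrix}^2 .
$$

Theorem 1 places the leading constant between $\delta=6$ and $\chi=34/3$. By (3), $R^*/\sqrt T\to10$.

## 5. Discussion and conclusions

The timing of the optimal exploration follows from monotonicity alone. The threshold $c_T=1$ marks the point beyond which a small excitation in the best direction saves more than it costs. The regret bounds are substitutions in one quadratic inequality. As in the original work, these conclusions concern the regret model of Problem 1. Its accuracy for a given adaptive controller is a separate question.

## Appendix

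### A. One inequality

**Lemma.** *For $A\succ0$ and symmetric $B$,*

$$
\phi(A)\ge2\operatorname{tr}(WB)-\operatorname{tr}(BWBA), \tag{4}
$$

*with equality only if $B=A^{-1}$.*

**Proof.** The left side minus the right side is the squared Frobenius norm of $W^{1/2}(A^{-1}-B)A^{1/2}$. ∎

Taking $B=C^{-1}$, where $C\succ0$ and $C\ne A$, gives

$$
\phi(A)>\phi(C)+\operatorname{tr}\big(C^{-1}WC^{-1}(C-A)\big).
$$

The last term is nonnegative when $A\preceq C$, so $\phi$ is strictly decreasing in the semidefinite order. That term is also affine in $A$ and vanishes at $A=C$, so $\phi$ is strictly convex. In particular, Problem 1 is convex.

### B. Proof of Theorem 2

**Step 1: excite only at $t=1$.** Replace a feasible $(X_1,\dots,X_T)$ by the feasible point $(X,0,\dots,0)$, where $X=\sum_tX_t$. The second sum in (1) is unchanged. No term of the first sum increases, and its term $t=1$ strictly decreases unless $X_2=\dots=X_T=0$. Hence every solution has this form, and it remains to minimize

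$$
f(X)=\operatorname{tr}X+\sum_{t=1}^T\phi(tS+X)\quad\text{over}\quad D=\{X\succeq0:\ S+X\succ0\}.
$$

Let $\rho=f(I)$. If $f(X)\le\rho$, then $\operatorname{tr}X\le\rho$ and $\phi(S+X)\le\rho$. The latter implies $S+X\succeq\rho^{-1}\lambda_{\min}(W)I$. So $X$ lies in a fixed compact subset of $D$, and the continuous function $f$ attains its minimum. The minimizer is unique by strict convexity.

**Step 2: $S\succ0$.** Here $f(0)=\alpha_T\phi(S)$. Put $M=\beta_TS^{-1}WS^{-1}$, so that $\lambda_{\max}(M)=1/c_T$. For a scalar $s$, apply (4) with $A=tS+X$ and $B=s(tS)^{-1}$:

$$
\phi(tS+X)\ge\frac{2s-s^2}{t}\,\phi(S)-\frac{s^2}{t^2}\operatorname{tr}(S^{-1}WS^{-1}X).
$$

Sum over $t$ and add $\operatorname{tr}X$. For $s^2\le c_T$ we have $I-s^2M\succeq0$, and therefore

$$
f(X)\ge(2s-s^2)f(0)+\operatorname{tr}\big((I-s^2M)X\big)\ge(2s-s^2)f(0). \tag{5}
$$

If $c_T\ge1$, then $s=1$ shows that $X=0$ is the minimizer. Since $\beta_T<\pi^2/6$, this happens for every $T$ when $\frac{\pi^2}6S^{-1}WS^{-1}\prec I$. As $\alpha_T/\log T\to1$, Case 1 follows.

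If $c_T<1$, then $s=c_T$ in (5) gives the lower bound of Case 2, and $s=\sqrt{c_T}$ gives (2). Let $v$ be a unit eigenvector of $M$ with eigenvalue $1/c_T$. Expanding the inverses to first order gives

$$
f(\varepsilon vv^\top)=f(0)+\varepsilon\,(1-v^\top Mv)+O(\varepsilon^2)<f(0)
$$

for small $\varepsilon>0$. So the minimizer is nonzero and $R^*<f(0)$. This proves Case 2.

**Step 3: $S$ singular.** The minimizer is nonzero because $0\notin D$. Complete $n_1,\dots,n_m$ to an orthonormal basis of the whole space. In this basis,

$$
S=\begin{bmatrix}0&0\\0&S_2\end{bmatrix},\qquad W=\begin{bmatrix}G^2&*\\ *&W_2\end{bmatrix},\qquad S_2\succ0,\quad G=(N^\top WN)^{1/2}\succ0,
$$

with the second block absent if $S=0$. Thus $\kappa=2\operatorname{tr}G$.

Take $B=\operatorname{diag}(G^{-1},0)/\sqrt T$. Then $BS=0$, $BWB\preceq I/T$ and $2\operatorname{tr}(WB)=\kappa/\sqrt T$. So (4) gives

$$
\phi(tS+X)\ge\frac{\kappa}{\sqrt T}-\frac{\operatorname{tr}X}{T}.
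$$

Summing over $t$ yields $f(X)\ge\kappa\sqrt T$ on $D$. On the other hand, $X_0=\operatorname{diag}(\sqrt T\,G,0)$ lies in $D$, and

$$
f(X_0)=\sqrt T\operatorname{tr}G+\sum_{t=1}^T\Big(\frac{\operatorname{tr}G}{\sqrt T}+\frac{\operatorname{tr}(W_2S_2^{-1})}{t}\Big)=\kappa\sqrt T+\nu_T.
$$

This proves (3). If $S=0$, then $\nu_T=0$, so $X_0=\sqrt T\,W^{1/2}$ is the minimizer and $R^*=2\sqrt T\operatorname{tr}W^{1/2}$.

It remains to compare the constants. Since $G_{kk}^2\le(G^2)_{kk}=w_k$, we have $2G_{kk}\le2\sqrt{w_k}\le d_k+w_k/d_k$. Summing gives $\kappa\le\chi$. Neither $\kappa$ nor $\delta=2\operatorname{tr}(N^\top W^{1/2}N)$ depends on the orthonormal basis of $\ker S$, so to compare them we may take $G$ diagonal. Then $d_k\le\|W^{1/2}n_k\|=\sqrt{w_k}=G_{kk}$, and hence $\delta\le\kappa$. Thus (3) implies the bounds of Case 3. ∎
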